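\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short XOR Proof of the Hypercube Trade-off\\ in Coded Distributed Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hypercube design of Woolsey, Chen and Ji trades computation for communication on $K=xd$ nodes, with each output function computed at $s=1$ or at $s=d\geq 2$ nodes. The difficult case is $s=d$. There, the nodes send random linear combinations over a large field, and every receiver must invert systems whose order grows exponentially in $d$. We replace this step with an explicit rule in which each message is the XOR of two packets. Decoding uses one parity check and is verified in a few lines. We thereby obtain a self-contained proof of both achievability theorems for the design, with the same file placement, function assignment and loads. As in the original construction, intermediate values may be cut into equal packets, the number of files is a multiple of $x^d$, and the number of functions is a multiple of $xd$ when $s=1$ and of $x^d$ when $s=d$.
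\end{abstract}

\section{Introduction}

Li {\em et al.} \cite{li} showed that repeating Map computations at several nodes lets a MapReduce system shuffle its data by coded multicasts. Their scheme needs a great many files and functions. Woolsey, Chen and Ji \cite{wcj} reduced both numbers by arranging the files on a hypercube of dimension $d$ and side $x$. They stated two achievability theorems, according to whether each function is computed at $s=1$ or $s=d$ nodes. The Shuffle phase for $s=1$ is also the first round of the Shuffle phase for $s=d$, and it is elementary. The work lies in the later rounds.

Round $\gamma\geq 2$ delivers the values that are requested by $\gamma$ nodes. It is illustrated in \cite{wcj} and described in general in \cite{het}. The nodes form groups of size $2\gamma$, and each member sends $2^{\gamma-1}$ random linear combinations of packets. Each member then has $(2\gamma-1)2^{\gamma-1}$ equations in as many unknowns. Since a sender can combine only packets that it holds, the coefficient matrices have forced zeros, and their invertibility needs a proof. The later papers \cite{het,journal} use XORs for $\gamma<d$, but keep the linear combinations for $\gamma=d$. In \cite{journal}, explicit combinations are given for a four-node example, and general decodability is treated in an appendix. This last round carries almost all of the traffic when $d$ is fixed and $x$ is large.

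Another approach is to view each group as an instance of cooperative data exchange \cite{cde,cw}, which calls for a general network coding theorem and a check of its cut conditions. Binary schemes for $s>1$ were found by Jiang and Qu \cite{jq}, Cheng {\em et al.} \cite{cheng} and Zhang {\em et al.} \cite{zhang}. They use other placements or function assignments and have other loads. Both \cite{cheng} and \cite{zhang} list the cascaded hypercube scheme as one that does not operate over the binary field.

{\em Contributions:} We prove Theorems 1 and 2 of \cite{wcj} from first principles, under the usual packet-splitting convention and with a misprint in the number of functions corrected (see Section~\ref{sec:load}). The new step is rule (\ref{eq:rule}) with its decoding argument, Lemma~\ref{lem:far}. It treats all rounds $\gamma\geq2$ at once and uses no randomness, field extension or rank computation. For $\gamma=1$ we claim no new code. We keep the standard XOR exchange of \cite{d2d,li}, as used in \cite{wcj}, and verify it once for both theorems. Two earlier ideas are close to our rule. Its pairing of values modifies the pairing in \cite{het}, which interchanges a file with a function. Its order of decoding, in which packets recovered by parity are used to uncover other packets, is in the spirit of piggybacking for storage codes \cite{piggy}.

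\section{Network Model and Notation}
\label{sec:model}

We use the model of \cite{li,wcj}. There are $K$ nodes, $N$ files and $Q$ output functions. Each function and file determine an intermediate value of $T$ bits, which any node storing the file can compute in the Map phase. In the Shuffle phase, nodes multicast over a shared link. Each function is assigned to $s$ nodes, and each of these needs all $N$ of its intermediate values for the Reduce phase. The computation load $r$ is the number of intermediate values computed, summed over the nodes and divided by $QN$. The communication load $L$ is the number of bits sent, divided by $QNT$.

Let $x,d,\eta_1,\eta_2$ be positive integers with $d\geq2$. Write $[d]=\{1,\dots,d\}$ and $\Omega=\{0,\dots,x-1\}^d$. The $K=xd$ nodes are named $(i,c)$, where $i\in[d]$ and $0\leq c<x$. The $N=\eta_1x^d$ files form batches of size $\eta_1$ indexed by $b\in\Omega$. Batch $b$ is stored at the $d$ nodes $(i,b_i)$, so each node stores $M=N/x$ files. This is the placement of \cite{wcj}.

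The functions form batches of size $\eta_2$. A {\em block} is the string of $\ell=\eta_1\eta_2T$ bits made of the intermediate values of one function batch and one file batch. Thus $r$ is the average number of nodes computing a block, and $L\ell$ is the average number of bits sent per block.

We will label blocks as $V(e)$, where $e=(a,b)\in\Omega^2$ and $b$ is the file batch. Put
\[
\Delta(e)=\{j\in[d]:a_j\neq b_j\},
\]
and call $|\Delta(e)|$ the {\em distance} of $e$ and of its block. The {\em holders} of $V(e)$ are the nodes $(i,b_i)$, $i\in[d]$. Its {\em requesters} are the nodes $(j,a_j)$, $j\in\Delta(e)$.

As in \cite{li,wcj}, we assume that strings can be cut into the required number of equal packets. It suffices that $\ell$ be divisible by $d-1$ and, when $s=d$, by $3,5,\dots,2d-1$. For other $\ell$, padding with zeros multiplies $L$ by at most $1+2d/\ell$, which tends to $1$ as $T\to\infty$.

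\section{Hypercube Shuffling by XOR ($s=1$)}
\label{sec:one}

In this section $Q=\eta_2xd$, and every node has its own batch of functions.

\subsection{An Example (3-Dimensional)}

Let $d=3$ and $x=2$. Nodes $(1,0)$, $(2,0)$ and $(3,0)$ need blocks $A$, $B$ and $C$ from the file batches $100$, $010$ and $001$, respectively. Each can compute the blocks needed by the other two. Halve the blocks as $A=(A_2,A_3)$, $B=(B_1,B_3)$ and $C=(C_1,C_2)$. The three nodes send $B_1\oplus C_1$, $A_2\oplus C_2$ and $A_3\oplus B_3$, respectively, and each recovers its block.

\subsection{General Scheme for $s=1$}

Consider the block that node $(j,c)$ needs from file batch $b$. If $b_j=c$, call it {\em local}. Otherwise label it $V(a,b)$, where $a$ is obtained from $b$ by changing coordinate $j$ to $c$. This matches the nonlocal blocks bijectively with the pairs at distance $1$, and $(j,c)$ is the only requester of $V(a,b)$.

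\begin{itemize}
\item {\bf Map Phase:} A local block is computed by the node that needs it. A block $V(a,b)$ at distance $1$ is computed by the $d-1$ holders $(i,b_i)$ with $i\notin\Delta(a,b)$.

\item {\bf Shuffle Phase:} Do the following for each $a\in\Omega$. For $j\in[d]$, let $U_j$ be the concatenation of the $x-1$ blocks $V(a,b)$ with $\Delta(a,b)=\{j\}$. Cut $U_j$ into $d-1$ packets $U_{j,i}$, $i\neq j$. For each $i\in[d]$, node $(i,a_i)$ sends
\begin{equation}
\label{eq:near}
\bigoplus_{j\neq i}U_{j,i}.
\end{equation}

\item {\bf Reduce Phase:} Each node decodes its nonlocal blocks and evaluates its functions.
\end{itemize}

\begin{lemma}
\label{lem:near}
The messages (\ref{eq:near}) deliver every block at distance $1$ to its requester, using $\ell/(d-1)$ bits per block.
\end{lemma}

\begin{IEEEproof}
Fix $a$. Node $(i,a_i)$ has computed $U_j$ for all $j\neq i$, so it can form its message. For $j\neq i$, node $(j,a_j)$ knows every term of that message except $U_{j,i}$. Letting $i$ vary, it recovers $U_j$. The $d$ messages have $(x-1)\ell/(d-1)$ bits each and deliver $d(x-1)$ blocks.
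\end{IEEEproof}

\subsection{Achievable Loads}

\begin{theorem}[{\cite[Theorem 1]{wcj}}]
\label{thm:one}
In the model of Section~\ref{sec:model}, let $d\geq2$, $s=1$, $K=xd$, $N=\eta_1x^d$, $M=N/x$ and $Q=\eta_2xd$. The scheme above achieves
\[
r=\frac{1+(d-1)(x-1)}{x},\qquad L=\frac{x-1}{x(d-1)}.
\]
\end{theorem}

\begin{IEEEproof}
A fraction $1/x$ of the blocks are local. They are computed once and never sent. Each remaining block is computed $d-1$ times and costs $\ell/(d-1)$ bits by Lemma~\ref{lem:near}.
\end{IEEEproof}

\section{Hypercube Shuffling by XOR ($s=d$)}

Now $Q=\eta_2x^d$. As in \cite{wcj}, the function batches are indexed by $a\in\Omega$, and batch $a$ is assigned to the $d$ nodes $(j,a_j)$. Let $V(a,b)$ be the block of function batch $a$ and file batch $b$. A node $(j,a_j)$ that needs this block is a holder if $a_j=b_j$ and a requester otherwise.

\subsection{An Example (2-Dimensional)}

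Let $d=x=2$. The blocks at distance $2$ are
\begin{align*}
A&=V(11,00), & B&=V(10,01),\\
C&=V(01,10), & D&=V(00,11).
\end{align*}
Each node holds two of them and requests the other two. Cut $A$ into packets $A_0,A_1,A_2$, and likewise $B$, $C$ and $D$. The messages are as follows.
\[
\begin{array}{c|c|cc}
\text{node}&\text{holds}&\multicolumn{2}{c}{\text{sends}}\\ \hline
(1,0)&A,B&A_0\oplus B_1&B_0\oplus A_1\\
(1,1)&C,D&C_0\oplus D_1&D_0\oplus C_1\\
(2,0)&A,C&A_0\oplus C_2&C_0\oplus A_2\\
(2,1)&B,D&B_0\oplus D_2&D_0\oplus B_2
\end{array}
\]
Node $(1,0)$ reads $C_0,C_2,D_0,D_2$ from the last two rows. At first it could cancel nothing in the second row, but $C_0$ and $D_0$ now uncover $D_1$ and $C_1$. The other nodes decode in the same way. The packets with subscript $0$ are used along both dimensions. At larger distances, a parity check takes the place of this repetition.

\subsection{General Scheme for $s=d$}

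Let $e=(a,b)$ have distance $\gamma\geq2$. For $i\in\Delta(e)$, define the {\em partner} $e^i$ by interchanging $a_j$ and $b_j$ in every coordinate $j\neq i$. Then $\Delta(e^i)=\Delta(e)$ and $(e^i)^i=e$.

Cut $V(e)$ into $2\gamma-1$ packets. Name $\gamma$ of them $q_i(e)$, $i\in\Delta(e)$. The other $\gamma-1$ packets, together with their XOR, are named $p_i(e)$, $i\in\Delta(e)$. Hence
\begin{equation}
\label{eq:parity}
\bigoplus_{i\in\Delta(e)}p_i(e)=0.
\end{equation}

\begin{itemize}
\item {\bf Map Phase:} A block at distance $1$ is computed by $d-1$ holders, as in Section~\ref{sec:one}. Every other block is computed by all $d$ holders.

\item {\bf Shuffle Phase:} Blocks at distance $1$ are sent by (\ref{eq:near}). For every $e=(a,b)$ at distance at least $2$ and every $i\in\Delta(e)$, node $(i,b_i)$ sends
\begin{equation}
\label{eq:rule}
\boxed{\,X_i(e)=p_i(e)\oplus q_i(e^i).\,}
\end{equation}
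It holds both blocks, because $e$ and $e^i$ agree in coordinate $i$.

\item {\bf Reduce Phase:} Each node decodes the blocks that it requests and evaluates its functions.
\end{itemize}

\begin{lemma}
\label{lem:far}
For each $\gamma\geq2$, the messages (\ref{eq:rule}) deliver every block at distance $\gamma$ to all of its requesters, using $\gamma\ell/(2\gamma-1)$ bits per block.
\end{lemma}

\begin{IEEEproof}
Fix a node $(j,c)$. Let $e=(a,b)$ be any pair at distance $\gamma$ whose block it requests, so that $a_j=c\neq b_j$.

For $i\in\Delta(e)\setminus\{j\}$, the file batch of $e^i$ has $j$th coordinate $c$. The node has therefore computed $V(e^i)$, and it obtains
\[
p_i(e)=X_i(e)\oplus q_i(e^i),\qquad q_i(e)=X_i(e^i)\oplus p_i(e^i).
\]
By (\ref{eq:parity}), it also obtains $p_j(e)$. Only $q_j(e)$ is still missing.

The node requests $V(e^j)$ too, since $e^j$ and $e$ agree in coordinate $j$. The previous paragraph, applied to $e^j$, gives it $p_j(e^j)$. It then obtains
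\[
q_j(e)=X_j(e^j)\oplus p_j(e^j).
\]
Finally, each $e$ accounts for $\gamma$ messages of $\ell/(2\gamma-1)$ bits.
\end{IEEEproof}

\subsection{Achievable Loads}
\label{sec:load}

The statement of \cite[Theorem 2]{wcj} prints $Q=\eta_2xd$, which is a misprint for $Q=\eta_2x^d$. The construction in that paper has one function batch per lattice point, its example has $Q=9$ with $xd=6$, and its discussion gives $(K/s)^s=x^d$ as the least value of $Q$. The follow-up papers \cite{het,journal} also take one batch per lattice point. We prove the theorem with this value of $Q$ and make no claim for other values.

\begin{theorem}[{\cite[Theorem 2]{wcj}}]
\label{thm:two}
In the model of Section~\ref{sec:model}, let $s=d\geq2$, $K=xd$, $N=\eta_1x^d$, $M=N/x$ and $Q=\eta_2x^d$. The scheme above achieves
\begin{align}
r&=\frac{d(x^d-x+1)}{x^d},\label{eq:r}\\
L&=\frac{d(x-1)}{x^d(d-1)}\nonumber\\
&\quad+\frac{1}{x^{2d}}\sum_{\gamma=2}^{d}2\binom{d}{\gamma}\binom{x}{2}^{\gamma}x^{d-\gamma}\gamma\,\frac{2^{\gamma-1}}{2\gamma-1}.\label{eq:L}
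\end{align}
\end{theorem}

\begin{IEEEproof}
Node $(j,a_j)$ computes $V(a,b)$ itself if $a_j=b_j$. Otherwise it receives the block by Lemma~\ref{lem:near} or Lemma~\ref{lem:far}. So every node can evaluate its functions.

For each $a$, exactly $\binom d\gamma(x-1)^\gamma$ of the $x^d$ points $b$ are at distance $\gamma$ from $a$. Blocks at distance $1$ are computed $d-1$ times and all others $d$ times. Hence $r=d-d(x-1)/x^d$, which is (\ref{eq:r}). Blocks at distance $0$ are never sent, so the two lemmas give
\[
L=\frac{1}{x^d}\left[\frac{d(x-1)}{d-1}+\sum_{\gamma=2}^d\binom d\gamma(x-1)^\gamma\frac{\gamma}{2\gamma-1}\right].
\]
This is (\ref{eq:L}), because $2^\gamma\binom x2^\gamma x^{d-\gamma}=x^d(x-1)^\gamma$.
\end{IEEEproof}

For $x=3$ and $d=2$ we get $(r,L)=(14/9,20/27)$, in agreement with the example in \cite{wcj}. If nodes must compute all intermediate values of their files, the same messages still work. Both theorems then hold with $r=d$ and $L$ unchanged, which includes \cite[Corollary 1]{wcj}.

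\section{Further Analysis and Discussion}

The proofs of Theorems~\ref{thm:one} and~\ref{thm:two} are complete and do not depend on this section.

\subsection{The Requirement on the Field}

The schemes of \cite{het,journal} allow unequal side lengths and use linear combinations only in round $d$. Lemma~\ref{lem:far} makes no use of the side lengths, so it makes these schemes binary as well.

\begin{corollary}
Let $d\geq2$, and let $\Omega$ have sides $x_1,\dots,x_d\geq2$, with $x_i$ nodes along dimension $i$. Put $n=\prod_ix_i$, $N=\eta_1n$ and $Q=\eta_2n$, and suppose that $2d-1$ divides $\ell$. With $r=s=d$, the load
\[
L=\frac{n-1}{2n}+\frac{1}{(4d-2)n}\prod_{i=1}^d(x_i-1)
\]
of \cite[Theorem 1]{het} is achievable using XORs only.
\end{corollary}

\begin{IEEEproof}
Let every block be computed by all of its holders. At distances $1,\dots,d-1$, use the pairing of \cite{het}: for each unordered pair $\{a,b\}$, one node $(i,a_i)$ with $a_i=b_i$ sends $V(a,b)\oplus V(b,a)$. A requester of either block holds the other, so this delivers both at $\ell/2$ bits per block. At distance $d$, Lemma~\ref{lem:far} uses $\ell/2+\ell/(4d-2)$ bits per block. The fractions of blocks at positive distance and at distance $d$ are $(n-1)/n$ and $\frac1n\prod_i(x_i-1)$, respectively.
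\end{IEEEproof}

\subsection{Optimality Within a Group}

Fix $(a,b)$ at distance $\gamma\geq2$, and consider the $2^\gamma$ pairs obtained by interchanging $a_i$ and $b_i$ on a subset of $\Delta(a,b)$. Rule (\ref{eq:rule}) exchanges their blocks among the $2\gamma$ nodes $(i,a_i)$ and $(i,b_i)$, $i\in\Delta(a,b)$. Each of these nodes holds half of the blocks and requests the rest.

Suppose that the blocks are independent and uniform, and that this group performs its exchange in isolation using $R$ bits. By the usual cut-set argument, each member must receive at least $2^{\gamma-1}\ell$ bits from the others. Summing over the members gives $(2\gamma-1)R\geq\gamma2^\gamma\ell$. Lemma~\ref{lem:far} meets this bound with equality, so no code over a larger field does better within such a group. This bound concerns one isolated group and does not assert that (\ref{eq:L}) is optimal for the whole network.

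\end{document}
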